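# DISTRIBUTION-FREE CONFIDENCE INTERVALS FOR QUANTILES THAT ARE SECOND-ORDER OPTIMAL IN SMOOTH MODELS

Claude

*Autonomous unpublished manuscript*

Two-sided confidence intervals for a quantile are compared by their truncated expected length in the models of Reiss (1980), where the density has a bounded Taylor remainder of order $k\ge2$ at the quantile. The largest number of observations that a procedure valid in such a model can save over the order statistic interval, uniformly in the model, is asymptotically a constant times $n^{2k/(2k+1)}$. The constant is given by a Gaussian variational problem. It is attained by intervals that keep their level for every continuous distribution and every sample size. Among valid procedures that lose at most $O(n^{2k/(2k+1)})$ observations in this model, the best saving in its submodel of order $l>k$ has the exact order $n^{k/(2k+1)}(n\log n)^{l/(2l+1)}$. One sequence of distribution-free intervals attains this order for all $l$.

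## 1. Introduction

There are two established ways to set nonparametric confidence limits for a quantile. One may invert the sign test and obtain an interval between two order statistics, whose level is known for every continuous distribution. Or one may assume a smooth density and build an interval around a smoothed sample quantile. Reiss (1980) showed that the second way saves a number of observations of order $n^{4/5}$ if the density has a bounded second derivative. The level of his intervals is asymptotic, and its stated accuracy depends on a smoothness bound which the data cannot confirm.

This suggests that the saving is a reward for making an assumption. Classical theory points the same way, since the one-sided sign test is uniformly most powerful (see Lehmann and Romano (2005), Section 3.8). Optimal equivariant regions for the median are also based on the sign statistic (Peña and Kim (2019); see also Paul and Kuchibhotla (2024)).

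Later work extended Reiss's comparison to kernel estimators (Falk (1984, 1985)) or reduced the coverage error of approximate intervals (Chen and Hall (1993), Goldman and Kaplan (2017)). Exact second-order minimax constants were found for related estimation problems with quadratic loss by Golubev and Levit (1996) and by Dalalyan, Golubev and Tsybakov (2006). For a bounded mean, Romano and Wolf (2000) combined finite-sample validity with first-order efficiency.

We show that, for two-sided intervals and smoothness of order $k\ge2$, the assumption is not needed. We determine, with its exact constant, the largest uniform saving available to any procedure that is valid merely in the smooth model. We then attain this constant with distribution-free intervals. The density has to be smooth for the intervals to be short, but their level does not depend on it.

Once the level is secure, one would like to exploit whatever smoothness the density happens to have. We determine the exact order to which this is possible. In pointwise estimation over Hölder classes, unknown smoothness costs a logarithmic factor (Lepski (1990), Brown and Low (1996)), although other classes can be more costly (Cai and Low (2005)). Here it costs a power of $n$, and a logarithmic factor is *gained*.

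Our construction uses the biased tests of Pratt (1963). As in Yu and Hoff (2018), the error probability is divided between the two tails by means of independent information. We obtain this information from the same sample, by measuring a jump in a density as in McCrary (2008). The link between second-order minimax risk and minimal Fisher information goes back to Levit (1980) and Bickel (1981), and we use identities of Brown (1971) and Stein (1981). The logarithmic gain rests on a device of Lepski, Nemirovski and Spokoiny (1999): a function of a normal mean with frequencies of order $(\log n)^{1/2}$ can be estimated without bias, with variance bounded by a small power of $n$.

Section 2 defines the models and Section 3 describes the results. The intervals are constructed in Section 4, and the bounds for arbitrary procedures are proved in Section 5. The lemmas used there are collected in Section 6. Section 7 lists limitations and open questions.

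## 2. Notations and the models

Fix $q,\alpha\in(0,1)$ and an integer $k\ge2$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put
$$z=\Phi^{-1}(1-\alpha/2),\qquad \tau=(q(1-q))^{1/2}.$$
The observations are independent with law $P$ and continuous distribution function $F$, and $\xi$ is a solution of $F(\xi)=q$.

Fix positive numbers $\varepsilon,L,u,v_0,v_1,\dots$ with $u<v_0$ and $u\varepsilon<\min(q,1-q)$. For $A>0$, let $\mathcal P_k(A)$ consist of all $P$ that have on $[\xi-\varepsilon,\xi+\varepsilon]$ a density $p$ with Lipschitz constant $L$ such that, on this interval,
$$\Big|p(x)-\sum_{i<k}\frac{a_i}{i!}(x-\xi)^i\Big|\le\frac{Aa_0^{k+1}}{k!}|x-\xi|^k \tag{2.1}$$
for some coefficients with $u\le a_0\le v_0$ and $|a_i|\le v_i$. This is the model (2.3), (2.4) of Reiss (1980), read locally and with the whole term of order $k$ counted as remainder. Put $\sigma=\tau/a_0$.

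A *procedure* $I_n$ is a measurable, possibly randomized, subset of $\mathbb R$ based on $n$ observations. It is *distribution-free* if $P^n\{\xi\in I_n\}\ge1-\alpha$ for every continuous $P$ and every $n$. With $|\cdot|$ denoting Lebesgue measure, its *saving* is
$$d_n(I_n,P)=2n\Big(1-\frac{n^{1/2}E\min(|I_n|,1)}{2z\sigma}\Big),\qquad d_n(I_n,\mathcal P)=\inf_{P\in\mathcal P}d_n(I_n,P). \tag{2.2}$$
The truncation avoids conditions on the tails of $P$, and any other fixed truncation level gives the same results. Define
$$h=(k!/A)^{2/(2k+1)}n^{-1/(2k+1)},\qquad \delta=(nh)^{-1/2}=Ah^k/k!. \tag{2.3}$$
Then $1/h=O(n^{1/5})$ and $\delta=O(h^2)$. A sequence of procedures is *valid in the model* if its coverage probability is at least $1-\alpha-o(h)$, uniformly on $\mathcal P_k(A)$.

The randomized sign interval has saving $o(nh)$, by Lemma 6.7. Hence savings of the sizes found below are asymptotically equal to the deficiency of the sign interval in the sense of Hodges and Lehmann (1970).

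Next we define the constant. Let $W$ be Gaussian white noise on $\mathbb R$, and let $\mathcal R$ be the set of measurable functions $r$ with $|r(s)|\le|s|^k$. Under $E_r$ we observe $Y(\chi)=\langle\chi,r\rangle+W(\chi)$. Let $\mathcal X_k$ be the set of $\chi\in C_c^\infty(\mathbb R)$ orthogonal to the polynomials of degree less than $k$. Let $\mathcal G$ be the linear space of all statistics
$$g=g_0(Y(\chi_1),\dots,Y(\chi_m)),\qquad m\ge1,\quad \chi_j\in\mathcal X_k,$$
where $g_0$ and all its derivatives are bounded. Put $Dg=\sum_j\partial_jg_0\int_{-\infty}^0\chi_j$ and
$$\Gamma_k=\sup_{g\in\mathcal G}\ \inf_{r\in\mathcal R}E_r(2Dg-g^2). \tag{2.4}$$
By Lemma 6.1, $0<\Gamma_k<\infty$.

An event has *overwhelming probability* if its complement has probability $O(n^{-j})$ for every $j$. We write $O^*(x_n)$ for a variable bounded, with overwhelming probability, by $x_n$ times a fixed power of $\log n$. All such estimates are uniform over the distributions considered. The letters $c,C$ denote positive constants which may change from line to line.

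## 3. Discussion of the results

**A. *Known smoothness.*** Theorems 4.4 and 5.3 give
$$\sup_{I_n}d_n(I_n,\mathcal P_k(A))\sim\frac{\Gamma_k}{q(1-q)}\Big(\frac{k!}{A}\Big)^{2/(2k+1)}n^{2k/(2k+1)}. \tag{3.1}$$
This holds if the supremum is taken over all confidence sets of level $1-\alpha$ on $\mathcal P_k(A)$. *It holds with the same constant if the supremum is taken over distribution-free intervals only.* These intervals can be chosen nonrandomized and symmetric in the observations (Remark 4.6).

For a numerical comparison let $k=2$. In (6.2), take the odd function supported on $[-m,m]$ with
$$\chi(-s)=\tfrac12(1-s/m)(1-2s/m),\qquad 0<s<m=(256/15)^{1/5}.$$
This gives $\Gamma_2\ge m/12$. Thus distribution-free intervals asymptotically save at least $0.193\,A^{-2/5}n^{4/5}/(q(1-q))$ observations. The corresponding constant in formula (3.10) of Reiss (1980) is $0.136$. He computed it for inclusion probabilities, and it is also the value of (6.2), in these units, for the step function associated with his weights.

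**B. *The source of the saving.*** To test $\xi=\theta$, discard $O(n^{1/2})$ observations so that fixed numbers remain on the two sides of $\theta$, nearly in the ratio $q:(1-q)$. Whatever $P$ is, the law of this *balanced sample* does not depend on the signs of the $X_i-\theta$. It may therefore be used to move the acceptance region of the sign test without changing the level.

The balanced sample is nevertheless informative if $p$ is smooth. Balancing multiplies the density by $q/F(\theta)$ on the left of $\theta$ and by $(1-q)/(1-F(\theta))$ on the right. A false value of $\theta$ thus creates a jump, whose sign shows on which side $\xi$ lies. About $nh$ observations carry information on this jump. By (3.1), they account for the entire saving that the model allows.

**C. *Unknown smoothness.*** Let $l>k$ and $A'>0$. Consider procedures that are valid in $\mathcal P_k(A)$ and lose at most $O(nh)$ observations there. By Theorems 4.7 and 5.5, their best saving on $\mathcal P_k(A)\cap\mathcal P_l(A')$ has the exact order
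$$n^{k/(2k+1)}(n\log n)^{l/(2l+1)}. \tag{3.2}$$
Apart from the logarithm, this is the geometric mean of the orders in (3.1) for $k$ and for $l$. For $k=2$ the exponent of $n$ stays below $9/10$, however large $l$ is. A single distribution-free sequence attains (3.2) for all $l$ and $A'$, while retaining any prescribed fraction less than one of (3.1).

## 4. Confidence intervals

We describe the procedures for observations $X_1,\dots,X_n$ and a pilot sample of $\lceil n^{1/2}\rceil$ further observations. Counting the pilot sample in the sample size changes the savings below by $O(n^{1/2})=o(nh)$.

Let $N(\theta)=\#\{i\le n:X_i\le\theta\}$, let $H$ be the binomial $(n,q)$ distribution function, and let $U$ be an independent uniform variable. Put
$$Z(\theta)=\Phi^{-1}\big((1-U)H(N(\theta)-1)+UH(N(\theta))\big).$$
This function is nondecreasing in $\theta$, and $Z(\xi)$ is exactly standard normal.

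By Chebyshev's inequality there is a constant $K_0$ such that $|Z(\theta)|\le z+2$ implies $|N(\theta)-nq|\le K_0\min(q,1-q)n^{1/2}$. Let $m_-$ and $m_+$ be the integer parts of $q(n-K_0n^{1/2})_+$ and $(1-q)(n-K_0n^{1/2})_+$. For $|Z(\theta)|\le z+2$, the balanced sample $B(\theta)$ consists of two lists: the first $m_-$ observations that are $\le\theta$, and the first $m_+$ that are $>\theta$. Their positions in the original sample are not recorded.

Define $z(b)>0$ by $\Phi(b+z(b))-\Phi(b-z(b))=1-\alpha$. Then
$$z\le z(b)\le z+|b|,\qquad z(b)=z+zb^2/2+O(b^4).$$
Let $b(\theta)\in[-1,1]$ be any measurable function of $\theta$, $B(\theta)$ and the pilot sample. Put
$$S_n=\{\theta:|Z(\theta)|\le z+2,\ |Z(\theta)-b(\theta)|\le z(b(\theta))\}, \tag{4.1}$$
and let $I_n$ be the closed convex hull of $S_n$. The choice $b=0$ gives the randomized sign interval.

**THEOREM 4.2.** *For every $n$ and every continuous $P$, the set $S_n$ contains $\xi$ with probability exactly $1-\alpha$. Hence $I_n$ is distribution-free.*

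PROOF. Condition on $U$ and the indicators $1\{X_i\le\xi\}$, on the event $|Z(\xi)|\le z+2$. The two lists are then independent samples of fixed sizes from $P(\cdot\mid X\le\xi)$ and $P(\cdot\mid X>\xi)$, independent of the pilot sample. So the conditional law $Q$ of $b(\xi)$ does not depend on the conditioning variables. For $|b|\le1$, the inequality $|Z-b|\le z(b)$ implies $|Z|\le z+2$. The coverage probability is therefore
$$\int\big(\Phi(b+z(b))-\Phi(b-z(b))\big)\,Q(db)=1-\alpha.\qquad\square$$

Let $\hat a$ be the difference quotient, with step $n^{-1/8}$, of the pilot empirical distribution function at the pilot sample quantile, truncated to $[u,v_0]$. The Dvoretzky–Kiefer–Wolfowitz inequality and the Lipschitz condition give $\hat a=a_0+O^*(n^{-1/8})$ on $\mathcal P_k(A)$. We take $b(\theta)$ to be a function $G$ of finitely many statistics of the form
$$Y(\theta)=(nw)^{-1/2}\sum_{X\in B(\theta)}\chi\big(\hat a(X-\theta)/w\big),\qquad \chi\in\mathcal X_k, \tag{4.3}$$
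with bandwidths $w$. For those small $n$ where the formulas below violate $|G|\le1$, we use $G=0$.

**THEOREM 4.4.** *For $k\ge2$ and $A>0$ there are distribution-free intervals $I_n$ with*
$$\liminf_{n\to\infty}\ d_n(I_n,\mathcal P_k(A))/(nh)\ge\Gamma_k/\tau^2.$$

PROOF. Fix $g\in\mathcal G$. Use (4.3) with $\chi_1,\dots,\chi_m$ and $w=h$, and put $G=h^{1/2}g_0/\tau$. Lemma 6.7 and (6.6) give
$$d_n(I_n,P)=nh\tau^{-2}\big(E(2Dg-g^2)(Y^*)+o(1)\big). \tag{4.5}$$

Condition on a pilot sample with $\hat a=a_0+o(1)$. Let $r(s)$ be the remainder in (2.1) at $x=\xi+hs/\hat a$, divided by $\delta a_0^{k+1}\hat a^{-k}$. Put $r(s)=0$ if $|x-\xi|>\varepsilon$. Then $r\in\mathcal R$. Since the $\chi_j$ annihilate the Taylor polynomial,
$$EY_j^*=\langle\chi_j,r\rangle+o(1),\qquad \operatorname{Cov}(Y_i^*,Y_j^*)=\langle\chi_i,\chi_j\rangle+o(1).$$
Moreover, $Y^*-EY^*$ is a sum of independent vectors bounded by $O((nh)^{-1/2})$. By Lindeberg's theorem, the conditional expectation in (4.5) is $E_r(2Dg-g^2)+o(1)$, uniformly in $P$.

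Now let $g$ run through a maximizing sequence for (2.4), sufficiently slowly with $n$. Theorem 4.2 applies for each $n$. $\square$

**REMARK 4.6.** The intervals in Theorem 4.4 can be made nonrandomized and symmetric. Construct $I_n$ with $\alpha(1-1/n)$ in place of $\alpha$. Let $I_n'$ be the convex hull of those $\theta$ that belong to $I_n$ with conditional probability greater than $1/n$, given the order statistics of all observations. This probability is an average over $U$ and over permutations. Markov's inequality gives $\Pr\{\xi\notin I_n'\}\le\alpha$.

For fixed $g$, replace $\hat a$ by $a_0$ in the endpoints (6.8), and extend the sums in $Z_0$ and $Y^*$ over the pilot sample. By Bernstein's inequality the endpoints change by $O^*(n^{-1/4}+h^{1/2}n^{-1/8}+h^2)=o(h)$. They are then symmetric functions of the data. By Markov's inequality again, with overwhelming probability this approximation fails with conditional probability less than $1/n$. Hence $I_n'$ has the same expansion (4.5).

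**THEOREM 4.7.** *Let $k\ge2$, $A>0$ and $\Gamma'<\Gamma_k$. There is one sequence of distribution-free intervals with*
$$\liminf_{n\to\infty}\ d_n(I_n,\mathcal P_k(A))/(nh)\ge\Gamma'/\tau^2$$
*such that, for every integer $l>k$ and every $A'>0$,*
$$\liminf_{n\to\infty}\frac{d_n(I_n,\mathcal P_k(A)\cap\mathcal P_l(A'))}{n^{k/(2k+1)}(n\log n)^{l/(2l+1)}}>0.$$

PROOF. I. For $l>k$ choose $\chi^{(l)}\in\mathcal X_l$ with $\|\chi^{(l)}\|_2=1$ and $\int_{-\infty}^0\chi^{(l)}>0$. Let $Y_l(\theta)$ be the statistic (4.3) with this function and bandwidth $w_l=(n\log n)^{-1/(2l+1)}$. Put $\omega_l=(\nu_l\log n)^{1/2}$ and $\Lambda_l=\exp(\omega_l^2)=n^{\nu_l}$, where $\nu_l>0$ is so small that
$$\Lambda_l=O(w_l^{-1/5}),\qquad \Lambda_l^2h^{1/2}=o(w_l^{1/2}). \tag{4.8}$$

Let $K$ be an even, strictly positive Schwartz function with integral one whose Fourier transform $\hat K$ is supported in $[-1,1]$. Such a function is obtained by convolving a nonnegative band-limited Schwartz function with itself. Define
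$$\vartheta_l(x)=\frac1{2\pi}\int\hat K(t/\omega_l)e^{t^2/2+itx}\,dt,\qquad g_l(x)=\int_0^x\vartheta_l+\arctan x.$$
Then $\vartheta_l$ is even, has integral one, and satisfies $(\vartheta_l*\varphi)(x)=\omega_lK(\omega_lx)$. Two integrations by parts bound $\vartheta_l$ and its first two derivatives by $C\Lambda_l/(1+x^2)$. Consequently
$$g_l(x)^2\le9+C\Lambda_l^2/(1+x^2). \tag{4.9}$$

Fix $g\in\mathcal G$, $\eta\in(0,1)$ and an integer $l^*$. Put
$$G=h^{1/2}\Big(\tau^{-1}g_0+\eta\sum_{k<l\le l^*}2^{-l}g_l(Y_l)\Big),$$
where $g_0$ has the same arguments as in Theorem 4.4. Lemma 6.7 applies by (4.8). By convexity,
$$G^2\le(1+\eta)h\tau^{-2}g_0^2+2\eta h\sum_l2^{-l}g_l^2.$$

II. We estimate the contribution of one index $l$, which is suppressed. Condition on a pilot sample satisfying the bound for $\hat a$. Then $Y^*$ has some mean $\mu$ and variance $1+\Delta$, where $\Delta=O(w)+O^*(n^{-1/8})$. By (4.8), $\Lambda\Delta\to0$. Also $\gamma$ is positive and of exact order $w^{1/2}$.

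By the Berry–Esseen theorem, replacing $Y^*$ by a normal variable changes the expectation of a function by $O((nw)^{-1/2})$ times its total variation. In Lemma 6.7, after using (4.9), these errors amount to
$$O\big(((hw)^{1/2}\Lambda+h\Lambda^2)(nw)^{-1/2}\big)=o(h).$$

Let $X$ be normal with mean $\mu-\gamma s$, where $|s|\le z$, and variance $1+\Delta$. Then $E(1+X^2)^{-1}$ lies between two constant multiples of $(1+\mu^2)^{-1}$. The heat equation and the bound on $\vartheta''$ give
$$Eg_l'(X)\ge\omega K(\omega(\mu-\gamma s))+(c-C\Lambda|\Delta|)(1+\mu^2)^{-1}.$$
In Lemma 6.7 this is multiplied by a positive factor of exact order $(hw)^{1/2}$. The second term of (4.9) costs $O(h\Lambda^2)(1+\mu^2)^{-1}$. By (4.8), this cost is absorbed by the last term of the display, uniformly in $\mu$.

III. It follows that, for $n\ge n(l^*)$ and all $P\in\mathcal P_k(A)$,
$$\begin{aligned}\frac{d_n(I_n,P)}n\ge{}&h\Big(\tau^{-2}\inf_rE_r\big(2Dg-(1+\eta)g^2\big)-19\eta\Big)\\&+\sum_{k<l\le l^*}c_l(hw_l)^{1/2}\omega_l\,E\min_{|s|\le z}K\big(\omega_l(\mu_l-\gamma_ls)\big),\end{aligned} \tag{4.10}$$
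where the $c_l>0$ do not depend on $l^*$. Choose $g$, and then $\eta$, so that the first bracket exceeds $\max(\Gamma',0)/\tau^2$. Let $l^*$ tend to infinity so slowly that (4.10) remains true. Every term of the sum is positive, which proves the first assertion.

If also $P\in\mathcal P_l(A')$, then $\mu_l=O((nw_l)^{1/2}w_l^l)=O((\log n)^{-1/2})$. So the argument of $K$ in the $l$th term is bounded. After multiplication by $n$, this term has the order $(nh)^{1/2}(nw_l\log n)^{1/2}$, which is (3.2). $\square$

## 5. Bounds for arbitrary procedures

Choose $a\in(u,v_0)$ with $a\varepsilon<\min(q,1-q)$ and multiply the observations by $a$. This leaves $A$ and $A'$ unchanged, and changes only the other constants and the truncation level. We may therefore assume $u<1<v_0$ and $\varepsilon<\min(q,1-q)$.

Let $J$ be the interval centred at zero whose length is the truncation level. For a procedure $I_n$ put
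$$\rho(P)=\varphi(z)\big(n^{1/2}\tau^{-1}E|I_n\cap J|-2z\big)-P^n\{\xi\in I_n\}+1-\alpha. \tag{5.1}$$
In proving upper bounds for the saving we may assume $d_n(I_n,\mathcal P_k(A))\ge-n$. If $I_n$ is valid in the model, $P\in\mathcal P_k(A)$ and $p(\xi)=1+O(\delta)$, then
$$\rho(P)\le-z\varphi(z)\,d_n(I_n,P)/n+o(h). \tag{5.2}$$

All densities in this section are supported on $[-q,1-q]$. Given $R>0$, let $e_-$ equal $1$ to the left of $-Rh-h^{3/2}$, equal $0$ to the right of $-Rh$, and be linear in between. Define $e_+$ in the same way on the positive side. Put
$$M=2Rh+h^{3/2},\qquad y_0=\frac{q-M/2}{1-M},\qquad t_\pm=e_\pm\Big/\int_{-q}^{1-q}e_\pm.$$
Then $(1-M)(y_0t_-+(1-y_0)t_+)=e_-+e_+$.

**THEOREM 5.3.** *Let $k\ge2$. Every sequence of procedures valid in $\mathcal P_k(A)$ satisfies*
$$\limsup_{n\to\infty}\ d_n(I_n,\mathcal P_k(A))/(nh)\le\Gamma_k/\tau^2.$$

PROOF. I. Given $\eta>0$, take a large $R$ and the finitely supported prior on functions $f$ from Lemma 6.9, with $\psi$ as defined there. Put
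$$p_f^0(x)=1-e_-(x)-e_+(x)+\delta f(x/h),\qquad M_f=\int p_f^0=M+h\delta\int f,$$
$$p_{f,y}=p_f^0+(1-M_f)(yt_-+(1-y)t_+),\qquad |y-y_0|\le R\delta.$$
For large $n$,
$$p_{f,y}(x)=1+\delta\big(f(x/h)+\lambda_-e_-(x)+\lambda_+e_+(x)\big)$$
with $|\lambda_\pm|\le2R/\tau^2\le R^k/4$. Direct integration gives
$$F(0)=q+(1-M)(y-y_0)+h\delta\langle\psi,f\rangle+O(h^2\delta).$$
Hence $\xi=O(\delta)=o(h)$, $\xi=q-F(0)+O(\delta^2)$, and $\partial\xi/\partial y=-(1-M_f)/p_{f,y}(\xi)$. Thus (6.11) holds with $\Theta_f=\langle\psi,f\rangle$.

We check that these distributions belong to the model for large $n$. Subtract from $p_{f,y}$ the polynomial $1+\delta B_f(x/h)$. By Lemma 6.9 and (2.3), the remainder vanishes for $|x|\le ch$ and is bounded by $a'A|x|^k/k!$ for a fixed $a'<1$. Since $\xi=o(h)$ and $p_{f,y}(\xi)\to1$, inequality (2.1) follows. For $1\le i<k$ the coefficients are $a_i=O(\delta h^{-i})=o(1)$. The Lipschitz constant is $O(\delta h^{-3/2})=o(1)$.

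II. In the labelled experiment of Lemma 6.10, let $n'$ be the number of observations with label $-$ or $+$. The log-likelihood ratio of $f$ to the zero function is
$$\sum_{\text{label }0}\log\big(1+\delta f(X_i/h)\big)+n'\log\frac{1-M_f}{1-M}.$$
Expand the logarithms and use $nh\delta^2=1$. If $f'$ is the true function, the central limit theorem shows that these finitely many ratios converge jointly in law to $\langle f,f'\rangle+W(f)-\|f\|_2^2/2$. The posterior variance of $\Theta_f$ is a bounded continuous function of them. So its expectation $m_n$ converges to the corresponding quantity in white noise, and
$$\lim m_n\ge\|\psi\|_2^2-\Gamma_k-\eta. \tag{5.4}$$

Since $\|\psi\|_2^2=R(1-2\tau^2)$, we have $(1-M)y_0(1-y_0)=\tau^2-h\|\psi\|_2^2+o(h)$. By Lemma 6.10 with $R_0=R$ and by (5.4), the prior mean of $\rho$ is at least
$$-z\varphi(z)\tau^{-2}h\big(\Gamma_k+\eta+C_0R^{-2}+o(1)\big).$$
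Apply (5.2), and let $R\to\infty$ and $\eta\to0$. $\square$

**THEOREM 5.5.** *Let $l>k\ge2$ and $A,A'>0$. If $I_n$ is valid in $\mathcal P_k(A)$ and $d_n(I_n,\mathcal P_k(A))\ge-Cnh$, then for some $C'$ and all large $n$*
$$d_n(I_n,\mathcal P_k(A)\cap\mathcal P_l(A'))\le C'n^{k/(2k+1)}(n\log n)^{l/(2l+1)}.$$

PROOF. I. Take $R=1$, $w=(n\log n)^{-1/(2l+1)}$ and $D_0=(1-M)(t_--t_+)$. Choose a uniformly bounded function $D_1$, with Lipschitz constant $O(1/w)$, that vanishes on $[-w/2,w/2]$, equals $D_0$ outside $[-w,w]$, and has the same integral as $D_0$ on each side of zero. Put
$$p_{y,t}=1+yD_0+t(D_1-D_0),\qquad |y|,|t|\le c_0\delta.$$
For small $c_0$, the difference $p_{y,t}-1$ is bounded by $\delta/2$. It vanishes on $[-h,h]$. So these distributions belong to $\mathcal P_k(A)$ for large $n$. Their quantile is $-(1-M)y$, whatever $t$ is.

On the diagonal, $p_{y,y}=1+yD_1$ also belongs to $\mathcal P_l(A')$ if $|y|\le\Delta:=c_1w^l$ with $c_1$ small. Note that $\Delta=o(\delta)$. Write $\rho(y,t)$ for (5.1), and $\|\cdot\|$ for the norm of $L^1[-\Delta,\Delta]$ in the variable $y$.

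II. For fixed $t$, write
$$p_{y,t}=p^0+(1-M')(y't_-+(1-y')t_+),$$
where
$$1-M'=(1-\delta)(1-M),\quad y'=y_0+\frac y{1-\delta},\quad p^0=p_{0,t}-(1-\delta)(e_-+e_+)\ge0.$$
Apply Lemma 6.10 with a single $f$, $\Theta_f=0$ and $R_0=c_0$. It gives $\int\rho(y,t)\,\pi(dy)\ge-Ch$ uniformly in $t$, for a prior $\pi$ with density at least $c/\delta$ on $[-\Delta,\Delta]$. By hypothesis and (5.2), $\rho\le Ch$ everywhere. Hence $\int|\rho|\,d\pi\le Ch$, and
$$\|\rho(\cdot,t)\|\le Ch\delta\qquad(|t|\le c_0\delta). \tag{5.6}$$

III. For fixed $y$, $\rho(y,t)$ is the expectation of a loss that is bounded by $Cn^{1/2}$ and does not depend on $t$. The likelihood ratio with respect to $t=0$ is $\prod_i(1+tU_i)$, where the $U_i=((D_1-D_0)/p_{y,0})(X_i)$ are independent and centred with variance $O(w)$. By orthogonality and the Cauchy–Schwarz inequality, the coefficient of $t^j$ in $\rho(y,t)$ is bounded by
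$$Cn^{1/2}\big((Cnw)^j/j!\big)^{1/2}.$$

Put $T=(\log n/(nw))^{1/2}=o(\delta)$. Let $\tilde\rho$ be the sum of the terms of degree at most $j_n=\lceil C_1\log n\rceil$. If $C_1$ is large, then $|\rho-\tilde\rho|\le1/n$ for $|t|\le T$. So (5.6) holds for $\tilde\rho$ in this range.

Bernstein's inequality states that a polynomial $Q$ of degree $j$ satisfies $|Q'(t)|\le j(T^2-t^2)^{-1/2}\max_{[-T,T]}|Q|$ for $|t|<T$. Applying it to the bounded linear functionals of $\tilde\rho(\cdot,t)$ gives
$$\|\partial_t\tilde\rho(\cdot,t)\|\le Ch\delta j_n/T\qquad(|t|\le T/2).$$
By the choice of $w$, $\Delta j_n/T=O(1)$, and in particular $\Delta\le T/2$. Therefore
$$\int_{-\Delta}^{\Delta}|\tilde\rho(y,y)|\,dy\le\|\tilde\rho(\cdot,0)\|+\int_{-\Delta}^{\Delta}\|\partial_t\tilde\rho(\cdot,t)\|\,dt\le Ch\delta.$$
Thus $|\rho(y,y)|\le Ch\delta/\Delta$ for some $|y|\le\Delta$. By (5.2), the saving at this distribution is at most $Cnh\delta/\Delta$, which has the order (3.2). $\square$

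## 6. Auxiliary results

Throughout this section $V(x)=(1-x^2)^{-1}$, and $\zeta$ is a random variable with density proportional to $e^{-V}$ on $(-1,1)$.

**LEMMA 6.1.** *We have $0<\Gamma_k<\infty$. For every bounded, compactly supported $\chi$ orthogonal to the polynomials of degree less than $k$,*
$$\Gamma_k\ge2\int_{-\infty}^0\chi-\int\chi^2-\Big(\int|\chi(s)||s|^k\,ds\Big)^2. \tag{6.2}$$

PROOF. For $\chi\in\mathcal X_k$, take $g=T\tanh(Y(\chi)/T)$ and let $T\to\infty$. Mollification gives (6.2) in general. A small multiple of any $\chi$ with $\int_{-\infty}^0\chi>0$ makes the bound positive.

For finiteness, use the prior $r=\zeta1_{(-\infty,-1)}$. Integration by parts in $\zeta$ and in the noise gives $E\,Dg=E\,g\,(V'(\zeta)+W(1_{[-1,0]}))$. Hence $E(2Dg-g^2)\le EV'(\zeta)^2+1$. $\square$

**LEMMA 6.3.** *Let $Y(\theta)$ be given by (4.3), with $h\le w\to0$. Put $\bar\chi(x)=\chi(\hat a(x-\xi)/w)$ and $Z_0=(N(\xi)-nq)/(\tau n^{1/2})$. Uniformly for $P\in\mathcal P_k(A)$ and $|Z(\theta)|\le z+2$,*
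$$n^{1/2}(\theta-\xi)/\sigma=Z(\theta)-Z_0+O^*(n^{-1/4}), \tag{6.4}$$
$$Y(\theta)=Y^*-\gamma Z(\theta)+O^*(n^{-1/4}w^{-1/2}), \tag{6.5}$$
*where*
$$\begin{gathered}Y^*=(nw)^{-1/2}\Big(\sum_{i\le n}\bar\chi(X_i)-K_0n^{1/2}\int\bar\chi\,dP\Big)-\gamma'Z_0,\\ \gamma=\frac{w^{1/2}}\tau\Big(\frac{a_0}{\hat a}\int_{-\infty}^0\chi+O(w)\Big),\qquad \gamma'=O(w^{3/2}).\end{gathered} \tag{6.6}$$
*The numbers $\gamma$ and $\gamma'$ depend on the data only through $\hat a$.*

PROOF. Put $t=\theta-\xi$. By Hoeffding's inequality, with overwhelming probability all $\theta$ in question satisfy $|t|\le n^{-1/2}\log n$. In this range, Bernstein's inequality on a grid together with monotonicity gives
$$N(\theta)-N(\xi)=na_0t+O^*(n^{1/4})$$
uniformly, as in Bahadur (1966). The Berry–Esseen theorem gives $N(\theta)-nq=\tau n^{1/2}Z(\theta)+O(1)$. This proves (6.4).

For (6.5), condition on $\hat a$ and first sum over all observations. Put $\Psi(t)=\int\bar\chi(x-t)\,dP(x)$. Then $\Psi'(0)=O(w^k)$ by (2.1), and $\Psi''=O(1)$ by the Lipschitz condition. Integration by parts shows that $\sum_i(\bar\chi(X_i-t)-\bar\chi(X_i))$ differs from $n(\Psi(t)-\Psi(0))$ by at most
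$$\sup_x|N(x)-nF(x)|\ |t|\,\|\bar\chi''\|_1=O^*(1/w)=O^*(n^{1/5}).$$
With $\gamma'=\sigma\Psi'(0)w^{-1/2}$ we obtain
$$\sum_i\bar\chi(X_i-t)=\sum_i\bar\chi(X_i)+(nw)^{1/2}\gamma'(Z(\theta)-Z_0)+O^*(n^{1/4}).$$

It remains to subtract the discarded observations. These are the last $j_-$ observations $\le\theta$ and the last $j_+$ observations $>\theta$, where
$$j_-=n^{1/2}(qK_0+\tau Z(\theta))+O(1),\qquad j_+=n^{1/2}((1-q)K_0-\tau Z(\theta))+O(1).$$
Replacing $\bar\chi(\cdot-t)$ by $\bar\chi$ in their sum costs $O^*(1/w)$.

With overwhelming probability they all lie among the last $Cn^{1/2}$ observations, of which only $O^*(1)$ are within $n^{-1/2}\log n$ of $\xi$. So we may use the last $j_-$ observations $\le\xi$ and the last $j_+$ observations $>\xi$ instead, at a cost $O^*(1)$. Read backwards, these are samples from the two conditional laws $P_-$ and $P_+$. By Hoeffding's inequality, simultaneously for all $j_\pm\le Cn^{1/2}$, their sum is
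$$K_0n^{1/2}\int\bar\chi\,dP+\tau n^{1/2}Z(\theta)\int\bar\chi\,d(P_--P_+)+O^*(n^{1/4}).$$
Since $\int\chi=0$, the last integral is $w\tau^{-2}\big((a_0/\hat a)\int_{-\infty}^0\chi+O(w)\big)$. This proves (6.5). $\square$

**LEMMA 6.7.** *Let $b(\theta)=G(Y_1(\theta),\dots,Y_m(\theta))$, with $m$ fixed and statistics (4.3) whose bandwidths satisfy $h\le w_j\to0$. Suppose that $G=G_n$ is continuously differentiable, $\sup|G|\to0$, and $\sup|\partial_jG|=O(h^{1/2}w_j^{-1/5})$. Let $Y^*$ and $\gamma$ be the vectors given by (6.6). Then, uniformly on $\mathcal P_k(A)$,*
$$\frac{d_n(I_n,P)}n=\frac1z\int_{-z}^zE\,\gamma\cdot\nabla G(Y^*-\gamma s)\,ds-(1+o(1))\,EG(Y^*)^2+o(h).$$

PROOF. Put $\beta(s)=G(Y^*-\gamma s)$ and $\beta_0=\beta(0)$. We work on the event where the bounds of Lemma 6.3 hold. All $o$-terms are uniform there. By (6.5),
$$b(\theta)-\beta(Z(\theta))=O^*(h^{-1/5}n^{-1/4})=o(h),$$
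because $h^{6/5}\ge cn^{-6/25}$. Also $\sup|\beta'|=o(h^{1/2})$. Hence $b(\theta)=\beta_0+o(h^{1/2})$ and
$$z(b(\theta))=z+z\beta_0^2/2+o(h+\beta_0^2).$$

These estimates decide whether $\theta\in S_n$, except when $Z(\theta)=\pm z+O(|\beta_0|+h^{1/2})$. In that case $b(\theta)=\beta(\pm z)+o(h+\beta_0^2)$. The jumps of $Z$ in the range considered are $O(n^{-1/2})$. So (6.4) shows that the endpoints of $n^{1/2}(I_n-\xi)/\sigma$ are
$$-Z_0\pm z(1+\beta_0^2/2)+\beta(\pm z)+o(h+\beta_0^2). \tag{6.8}$$
Subtract the endpoints and take expectations. The exceptional event is negligible because the length in (2.2) is truncated. $\square$

**LEMMA 6.9.** *Let $\eta>0$, let $R$ be sufficiently large, and put $\psi=(1_{(-\infty,0)}-q)1_{[-R,R]}$. There is a finitely supported prior on functions $f\in C_c^\infty(-R,R)$ with the following properties.*

*(i) Each $f$ agrees near zero with a polynomial $B_f$ of degree less than $k$. For some $a<1$ we have $|f(s)-B_f(s)|\le a|s|^k$ for all $s$. Moreover $|B_f(s)|\le|s|^k/4$ for $|s|\ge R/2$.*

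*(ii) If $Y$ is the signal $f$ observed in white noise on $[-R,R]$, then*
$$E\operatorname{Var}(\langle\psi,f\rangle\mid Y)\ge\|\psi\|_2^2-\Gamma_k-\eta.$$

PROOF. I. Let $\mathcal G_R$ consist of those $g\in\mathcal G$ whose $\chi_j$ are supported in $(-R,R)$, and let $\mathcal A$ be the $\sigma$-field they generate. The restriction of $\mathcal R$ to $[-R,R]$ is compact and metrizable in the weak topology of $L^2$. So the priors $\Pi$ on it form a compact convex set.

The function $\int E_r(2Dg-g^2)\,\Pi(dr)$ is continuous and affine in $\Pi$, and concave in $g\in\mathcal G_R$. Under these conditions the minimum over $\Pi$ and the supremum over $g$ may be interchanged (Fan (1953)). Thus there is a prior under which $E(2Dg-g^2)\le\Gamma_k$ for all $g\in\mathcal G_R$.

Put $S=W(\psi)$. Since $\langle\psi,\chi_j\rangle=\int_{-\infty}^0\chi_j$, Gaussian integration by parts gives $E\,Dg=E\,gS$. As $\mathcal G_R$ is dense in $L^2(\mathcal A)$, we conclude that $E\big(E(S\mid\mathcal A)^2\big)\le\Gamma_k$.

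II. Add to $r$ an independent polynomial $B(s)=\sum_{j<k}b_js^j$, whose coefficients are independent centred normal variables with variance $R^{3/2}$. This does not affect the variables generating $\mathcal A$.

Choose $\kappa_0,\dots,\kappa_{k-1}\in C_c^\infty(-1,1)$ dual to $1,s,\dots,s^{k-1}$. The whole observation $Y$ is generated by $\mathcal A$ and the vector $T=(Y(\kappa_j))_j=b+T_0$. Here $T_0$ is a function of $(r,W)$, and $E|T_0|^2$ is bounded independently of $R$.

The mutual information between $(r,W)$ and $T$ is at most $E|T_0|^2/(2R^{3/2})$. By the chain rule, so is the conditional mutual information between $S$ and $T$ given $\mathcal A$. Let $\bar S$ be $S$ truncated at $\pm R^{5/8}$. Pinsker's inequality yields
$$E\big(E(\bar S\mid Y)-E(\bar S\mid\mathcal A)\big)^2\le CR^{5/4}R^{-3/2}\to0.$$
Also $E(S-\bar S)^2\to0$, because $S$ is normal with variance at most $R$. Since $\langle\psi,r+B\rangle+S$ is observed, it follows that
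$$E\operatorname{Var}(\langle\psi,r+B\rangle\mid Y)=\|\psi\|_2^2-E\big(E(S\mid Y)^2\big)\ge\|\psi\|_2^2-\Gamma_k-o(1).$$

III. Condition the prior on $\max_j|b_j|\le R^{7/8}$. The excluded event has probability $O(\exp(-R^{1/4}/2))$. The Bayes estimator of $\langle\psi,r+B\rangle$ for the conditioned prior is bounded by a power of $R$. Using this estimator under the original prior shows that conditioning lowers the Bayes risk by at most $o(1)$. For large $R$ we now have $|B(s)|\le|s|^k/4$ for $|s|\ge R/2$.

Fix such an $R$. Each $r+B$ is a limit in $L^2[-R,R]$ of functions $f=\phi\cdot(\tilde r+B)$ of the following kind. The function $\tilde r$ is smooth, vanishes near zero, and satisfies $|\tilde r(s)|\le a|s|^k$ for some $a\in(1/4,1)$. The cutoff $\phi\in C_c^\infty(-R,R)$ takes values in $[0,1]$ and equals one on $[-R/2,R/2]$. These functions satisfy (i) and are uniformly bounded.

By separability there is a random $f$ with finitely many such values for which $E\|f-r-B\|_2$ is arbitrarily small. The variation distance between two white noise laws is at most the $L^2$ distance between their signals, and the estimands are bounded. So the Bayes risk changes arbitrarily little, which proves (ii). $\square$

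**LEMMA 6.10.** *Let $f$ range over a fixed finite set with a fixed prior, and let $\Theta_f$ and $R_0>0$ be constants. Consider densities*
$$p_{f,y}=p_f^0+(1-M_f)(yt_-+(1-y)t_+),\qquad |y-y_0|\le R_0\delta,$$
*where $t_\pm$ are probability densities, $p_f^0\ge0$, $M_f=\int p_f^0=M+O(\delta)$, $M=O(h)$ and $y_0=q+O(h)$. Suppose that, uniformly,*
$$\xi=-(1-M)(y-y_0)-h\delta\Theta_f+O(h^2\delta),\qquad \partial\xi/\partial y=-(1-M)+O(\delta). \tag{6.11}$$
*Let $y=y_0+R_0\delta\zeta$, independently of $f$. Label each observation $0$, $-$ or $+$ according to its mixture component, and let $m_n$ be the expected posterior variance of $\Theta_f$ given the labelled sample. Then, uniformly over all procedures, the prior mean of (5.1) is at least*
$$z\varphi(z)\tau^{-2}\big((1-M)y_0(1-y_0)-\tau^2+hm_n-C_0hR_0^{-2}\big)-o(h),$$
*where $C_0=\tau^4EV''(\zeta)$.*

PROOF. We may let the procedure use the labels. Let $n_\pm$ be the numbers of labels $\pm$, and put $n'=n_-+n_+$, $\hat y=n_-/n'$ and $\hat\zeta=(\hat y-y_0)/(R_0\delta)$. The likelihood factorizes, so $f$ and $y$ are independent under the posterior. The posterior density of $y$ is log-concave and proportional to
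$$y^{n_-}(1-y)^{n_+}\exp\big(-V((y-y_0)/(R_0\delta))\big).$$

With overwhelming probability $1-|\zeta|\ge(\log n)^{-2}$. Also $n'=n(1-M)+O^*(n\delta)$ and $\hat\zeta-\zeta=O^*(h^{1/2})$. So the first three derivatives of $V$ are $O^*(1)$ on the range corresponding to $|y-\hat y|\le n^{-1/2}\log n$.

On this range the log-posterior differs from its quadratic Taylor polynomial at $\hat y$ by $O^*(n^{-1/2}+h^{3/2})=O^*(h^{3/2})$. That polynomial has its maximum within $O^*((h/n)^{1/2})$ of $\hat y$. By log-concavity, the posterior mass outside the range is smaller than every power of $1/n$. Hence the posterior of $y$ is within $O^*(h^{3/2})$, in variation, of a normal law with variance
$$\Big(\frac{n'}{\hat y(1-\hat y)}+\frac{V''(\hat\zeta)}{R_0^2\delta^2}\Big)^{-1}=\frac1n\Big(\frac{y_0(1-y_0)}{1-M}-\frac{h\tau^4V''(\hat\zeta)}{R_0^2}+O^*(h^{3/2})\Big).$$

For fixed $f$, replace $\xi$ by the affine function of $y$ in (6.11). The displacement is $O(h^{3/2}n^{-1/2})$, and the Jacobian changes by a factor $1+O(h^2)$. So the posterior law changes by $O^*(h^{3/2})$ in variation.

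Averaging over $f$ gives, for $n^{1/2}\xi/\tau$, a mixture of normal laws with a common variance and with means differing by $O(h^{1/2})$. By Taylor expansion of the normal density, this mixture is within $O(h^{3/2})$ of the normal law with the same mean and variance. That variance $s^2$ satisfies
$$\tau^2s^2=(1-M)y_0(1-y_0)+h\operatorname{Var}(\Theta_f\mid\text{data})-h\tau^4R_0^{-2}V''(\hat\zeta)+O^*(h^{3/2}).$$
In particular $s=1+O^*(h)$.

For a normal law $Q$ with variance $s^2$ and any measurable set $I$,
$$\begin{aligned}Q(I)-\varphi(z)|I|&\le\sup_{x\ge0}\big(2\Phi(x/s)-1-2x\varphi(z)\big)\\&=1-\alpha-2z\varphi(z)-z\varphi(z)(s^2-1)+O((s-1)^2).\end{aligned}$$
Since $\xi\in J$ for large $n$, the posterior mean of the loss in (5.1) is at least $z\varphi(z)(s^2-1)-O^*(h^{3/2})$. On the exceptional event the loss is bounded below by a constant. Take expectations, using $V''(\hat\zeta)=V''(\zeta)+O^*(h^{1/2})$. $\square$

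## 7. Concluding remarks

Outside the model our intervals keep their level, but they may be longer than the sign interval. The difference is small in the following sense. The constructions can be arranged so that $\sup|b|\to0$. By (4.1), $I_n$ then lies, for every sample, between two sign intervals based on $X_1,\dots,X_n$ whose levels tend to $1-\alpha$.

The results are confined to two-sided intervals. A one-sided distribution-free limit has no second tail with which to exchange error probability, and the one-sided sign test cannot be improved.

The case $k=1$ is not covered. There $h$ has order $n^{-1/3}$, so the remainder in (6.4) is too large, and $\gamma'$ can have the same order as $\gamma$. We do not know whether distribution-freeness has a price in that case.

We have no closed form for $\Gamma_k$, and we have not determined the best constant in (3.2). The statements on coverage in Section 4 hold for every $n$, while those on length are asymptotic. The size of the saving in moderate samples remains to be studied.
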